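# Normalized online learning of matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of not knowing the units of the features when each example is a $d\times d$ second moment matrix and predictors have bounded trace norm. With known units the regret is $O(\sqrt{T\log d})$. With hidden units we give a scale invariant, polynomial time algorithm with regret $\tilde O(d^{1/4}\sqrt T)$, where existing scale invariant algorithms suffer $\Omega(\sqrt{dT})$. Under the planted clique hypothesis, the exponent $1/4$ is optimal in polynomial time. Unlimited computation lowers it to at most $1/6$, but a construction from private information retrieval shows that no learner attains $\mathrm{polylog}(d)\sqrt T$.

## 1 Introduction

Units of measurement are arbitrary, and for linear prediction on vectors they are nearly irrelevant. Ross et al. [2013] formalized the issue with a *scaling adversary*, which secretly picks a unit for each feature and promises only that the data are bounded in those units. Later work showed that, for $p$-norm bounds, the secrecy costs only logarithmic factors [Kotłowski, 2017].

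Many examples, however, are matrices built from the features. A window of readings from $d$ sensors is commonly summarized by its second moment matrix $X$, and the prediction is $\operatorname{tr}(WX)$. Changing the unit of one sensor now rescales a row and a column. The counterparts of the $\infty$-norm and $1$-norm used by Ross et al. are the spectral norm and the trace norm. When the units are known, matrix exponentiated gradient has regret $O(\sqrt{T\log d})$ for this pair [Tsuda et al., 2005, Warmuth and Kuzmin, 2006], just as in the vector case.

So hidden units cost a logarithm, and matrices cost a logarithm. We ask what they cost together.

### 1.1 Adversarial Scaling of Matrices

One natural approach divides each feature by its largest observed magnitude and runs matrix exponentiated gradient. This controls the diagonal of $X$ but not its spectrum. Adding irrelevant, mutually correlated features can raise the normalized spectral norm to order $d$, and the guarantee degrades to $\tilde O(\sqrt{dT})$.

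Another approach treats the $d^2$ entries as separate features. One can then run NAG [Ross et al., 2013] or one of its successors [Orabona et al., 2015, Luo et al., 2016, Kotłowski, 2017, Kempka et al., 2019, Mhammedi and Koolen, 2020]. The best resulting guarantee is again $\tilde O(\sqrt{dT})$, and Proposition 1 shows that no sharper analysis of these algorithms can improve it.

Adaptive matrix methods such as that of Jiang et al. [2026] compete with a ball fixed in known units. At the other extreme, guarantees invariant under all linear maps become vacuous already in two dimensions [Kotłowski, 2017, Chen et al., 2026], so we keep the hidden scaling diagonal. We know of no earlier study of spectral constraints under hidden units.

### 1.2 Contributions

The table gives the coefficient of $\sqrt T$ in the regret, omitting a factor $\sqrt{\log(dT)}$ from the upper bounds.

| Learner | Upper bound | Lower bound |
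|---|---|---|
| Earlier scale invariant algorithms | $d^{1/2}$ | $d^{1/2}$ (Proposition 1) |
| Polynomial time | $d^{1/4}$ (Theorem 1) | $d^{1/4-\epsilon}$, assuming planted clique (Theorem 3) |
| Unlimited time | $d^{1/6}$ (Theorem 2) | $(\log d)^{\omega(1)}$ (Corollary 1) |

The upper bounds hold in the streaming setting, with no dependence on ratios of feature scales. Theorem 3 and Corollary 1 hold even when all inputs are revealed in advance and have unit diagonal, so pre-normalization cannot avoid them.

## 2 Notation

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and trace norms. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, use $\circ$ for the entrywise product, and use $A[J]$ for the principal submatrix on $J$. Negative powers of a diagonal matrix leave zero entries at zero.

We assume $d\ge2$ and a known horizon $T$, and put $\Lambda=2+\ln(dT)$. The loss $\ell(\hat y,y)$ is convex and $1$-Lipschitz in $\hat y$, and $g_t\in[-1,1]$ is a subgradient at the prediction $\hat y_t$.

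## 3 The algorithm

Algorithm 1, Normalized Spectral Splitting (NSS), divides each input between two learners. One is the coordinate-wise scale invariant learner of Kotłowski [2017, Algorithm 1 with $\alpha=2$], which we call CW. The other is a variant of matrix exponentiated gradient.

---

**Algorithm 1** NSS(threshold $\lambda$, learning rate $\eta$)

1. Initially $M=\Theta^+=\Theta^-=0$. Start CW with $d^2$ features.
2. For each timestep $t$, observe $X\succeq0$.
   - (a) For each $i$, set $M_{ii}\leftarrow\max(M_{ii},X_{ii})$.
   - (b) Let $\tilde X=M^{-1/2}XM^{-1/2}$ and $H^\pm=M^{-1/2}\Theta^\pm M^{-1/2}$.
   - (c) Split the eigendecomposition as $\tilde X=\tilde L+\tilde Y$, where $\tilde L$ has the eigenvalues above $\lambda$.
   - (d) Let $L=M^{1/2}\tilde LM^{1/2}$ and $Y=M^{1/2}\tilde YM^{1/2}$.
   - (e) Give the entries of $L$ to CW, and let $\hat y^L$ be its prediction.
   - (f) Let $\hat y^Y=\frac1{dT}\langle e^{H^+}-e^{H^-},\tilde Y\rangle$. Predict $\hat y=\hat y^L+\hat y^Y$.
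   - (g) Observe $g$, pass it to CW, and set $\Theta^\pm\leftarrow\Theta^\pm-\eta(\pm g+\eta\lambda)Y$.

---

We take $\eta=\sqrt{\Lambda/(\lambda T)}$ if $T\ge4\lambda\Lambda$, and $\eta=0$ otherwise. A round costs three eigendecompositions and $O(d^3)$ further operations.

Suppose every input $X$ is replaced by $DXD$, with $D$ positive and diagonal. Then $\tilde X$ and $H^\pm$ are unchanged, and each feature seen by CW is multiplied by a constant. NSS is therefore scale invariant.

The running maxima in step (a) are those of Ross et al. [2013]. They can be poor estimates of the true units, and step (c) compensates for this. The part $L$ has low rank, which remains true in every system of units. The part $Y$ is bounded in units that the learner knows. Both are positive semidefinite, so each inherits the hidden bound on $X$.

The remaining ingredients are familiar: unnormalized exponentiated gradient [Kivinen and Warmuth, 1997], a second order correction in the exponent [Hazan and Kale, 2010, Steinhardt and Liang, 2014], and adding the outputs of two learners [Cutkosky, 2019].

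## 4 The Matrix Scaling Adversary Setting

The game is as follows.

1. The adversary secretly fixes a positive diagonal matrix $S$.
2. On each round $t$:
   - (a) The adversary shows $X_t\succeq0$ with $\|S^{1/2}X_tS^{1/2}\|\le1$.
   - (b) The learner predicts $\hat y_t$.
   - (c) The learner sees $y_t$ and pays $\ell(\hat y_t,y_t)$.

Both cases studied by Ross et al. [2013] occur here. For diagonal $X_t$ the constraint is their $p=\infty$ constraint, and for $X_t=x_tx_t^\top$ it is their $p=2$ constraint.

### 4.1 Competing against a Bounded Trace Norm Predictor

A bar denotes hidden units. For inputs and their parts, $\bar X=S^{1/2}XS^{1/2}$. For predictors, $\bar W=S^{-1/2}WS^{-1/2}$. Thus $\langle W,X\rangle=\langle\bar W,\bar X\rangle$. We compete with the dual ball $\mathcal W=\{W=W^\top:\|\bar W\|_1\le1\}$, and the regret is

$$R_T=\sum_{t=1}^T\ell(\hat y_t,y_t)-\min_{W\in\mathcal W}\sum_{t=1}^T\ell(\langle W,X_t\rangle,y_t).$$

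For a ball of radius $C$, multiply the predictions and the upper bounds by $C$. Our algorithms are deterministic and never see $S$, so their guarantees hold simultaneously for every $S$ consistent with the data.

## 5 Analysis

By convexity, the regret against $W$ is at most

$$\sum_tg_t\big(\hat y^L_t-\langle W,L_t\rangle\big)+\sum_tg_t\big(\hat y^Y_t-\langle W,Y_t\rangle\big).\tag{1}$$

We bound the two sums separately, using the following properties of the split. The proofs for this section and the next are in the appendix.

**Lemma 1.** *For every $t$, we have $M_tS\preceq I$, $\;0\preceq\bar L_t,\bar Y_t\preceq I$, and*
$$\|\bar L_t\|_F^2\le\operatorname{tr}(\tilde X_t)/\lambda\le d/\lambda .$$

The normalization $M_t$ may change on every round, by arbitrary factors. This affects only the logarithm in the next bound.

**Lemma 2.** *For every $W\in\mathcal W$, the second sum in (1) is at most $2\sqrt{\lambda T\Lambda}$.*

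### 5.1 Polynomial Time Case

Let $N=\sum_t\operatorname{tr}\tilde X_t\le dT$. When $X_t=x_tx_t^\top$, this is exactly the global normalizer $N$ of NAG.

**Theorem 1.** *For every $\lambda>0$, NSS satisfies*
$$R_T\le\sqrt{8N\Lambda/\lambda}+2\sqrt{\lambda T\Lambda}+2\Lambda .$$
*In particular, with $\lambda=\sqrt d$,*
$$R_T\le5\,d^{1/4}\sqrt{T\Lambda}+2\Lambda .$$

### 5.2 Trading Time for Regret

The first sum in (1) can be reduced by giving CW more features. In place of single entries of $L_t$, we use bilinear forms $a^\top L_tb$ with $n$-sparse $a$ and $b$.

**Theorem 2.** *For every integer $1\le n\le d^{1/3}$, there is a deterministic scale invariant learner with time $(dT)^{O(n)}$ per round and*
$$R_T=O\big((d/n)^{1/4}\sqrt{T\Lambda}\big).$$
*In particular, regret $O(d^{1/6}\sqrt{T\Lambda})$ is attainable.*

The proof uses Maurey's sampling method [Pisier, 1981]. Searching over $n$-sparse vectors also underlies the subexponential algorithms for sparse PCA of Ding et al. [2019].

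## 6 Lower Bounds

In this section the loss is $|\hat y-y|$ with $y\in\{-1,1\}$. Learners may be randomized, and adversaries fix the whole sequence in advance.

### 6.1 Entrywise Learners

Call a learner, defined on all symmetric inputs, *sign invariant* if its predictions are unchanged when each $X_t$ is replaced by $\Sigma\circ X_t$. Here $\Sigma$ is any fixed symmetric sign matrix with unit diagonal. NAG and the successors listed in Section 1.1 have this property when run on the entries.

**Proposition 1.** *Let $T=\lceil d^\kappa\rceil$ for a constant $\kappa\ge1$. Every sign invariant learner has worst case expected regret $\Omega(\sqrt{dT})$, even when $S=I/2$.*

Lower bounds from invariance are well known for rotations [Ng, 2004], and the argument here is of the same kind.

### 6.2 Polynomial Time Learners

The remaining bounds use the units to hide a subset of the features.

**Lemma 3.** *Suppose all $X_t\succeq0$ have unit diagonal and satisfy $\|X_t[J]\|\le K$. Then there is a consistent $S$ for which $vv^\top/(2K)\in\mathcal W$ for every unit vector $v$ supported on $J$.*

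The *planted clique hypothesis* concerns testing $G(2d,1/2)$ against the same graph with a clique planted on $\lfloor d^{1/2-\delta}\rfloor$ uniformly random vertices. It says that, for every constant $\delta\in(0,1/2)$, no randomized polynomial time test has both error probabilities tending to zero.

**Theorem 3.** *Assume the planted clique hypothesis. Fix $\epsilon>0$ and $\kappa\ge1/2$, and let $T=\lceil d^\kappa\rceil$. No polynomial time learner guarantees*
$$\mathbb E R_T\le d^{1/4-\epsilon}\sqrt T$$
*for all large $d$. This holds even if the inputs have unit diagonal and are all revealed in advance.*

Since $\kappa$ is arbitrary, an additive $\mathrm{poly}(d)$ term cannot buy a better exponent. Theorem 2 shows that the obstacle at $1/4$ is computational.

The reduction builds on that of Berthet and Rigollet [2013] for sparse PCA. Planted clique was used for regret lower bounds in a different problem by Awasthi et al. [2015].

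### 6.3 Unrestricted Learners

A *two-server private information retrieval (PIR) scheme* for databases $\theta\in\{0,1\}^m$ has, for each $k\le m$, a distribution $\mu_k$ on pairs of queries $(a,b)$. Its marginals $p(a)$ and $p'(b)$ must not depend on $k$. The servers answer $\alpha_\theta(a)$ and $\beta_\theta(b)$, and these answers, together with $k,a,b$, must determine $\theta_k$.

The *size* of a scheme is the number of possible triples (server, query, answer). A scheme *decodes by equality* if there are maps $\phi,\psi$, depending on $k,a,b$, such that
$$\theta_k=0\iff\phi(\alpha_\theta(a))=\psi(\beta_\theta(b)).$$
Every scheme with linear reconstruction is of this kind.

**Theorem 4.** *Suppose a PIR scheme for $m$ bits has size at most $d$ and decodes by equality. Then for $T\ge m$, every learner has worst case expected regret at least $\sqrt{mT}/16$. This holds for one fixed sequence of inputs with unit diagonal. If indefinite symmetric inputs are allowed, decoding by equality is not needed.*

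**Corollary 1.** *There is $c>0$ such that, for large $d$ and all $T\ge d$, every learner has worst case expected regret at least*
$$\exp\Big(c\,\frac{(\ln\ln d)^2}{\ln\ln\ln d}\Big)\sqrt T .$$
*With indefinite inputs, the bound improves to $\exp\big(\exp(c\sqrt{\ln\ln d})\big)\sqrt T$.*

Both coefficients exceed every fixed power of $\log d$. The closest precedent we know is the use of locally decodable codes to refute cotype inequalities for tensor norms [Briët et al., 2012].

## 7 Summary

Hiding the units is nearly free for vectors, but not for second moment matrices. NSS pays a factor $d^{1/4}$ where earlier scale invariant algorithms pay $d^{1/2}$. Under the planted clique hypothesis, no polynomial time learner improves this exponent.

Two questions are left open. For unrestricted learners, we only locate the cost between $(\log d)^{\omega(1)}$ and $\tilde O(d^{1/6})$. Our upper bounds also use $X_t\succeq0$, and we do not know whether they extend to indefinite inputs.

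## References

- P. Awasthi, M. Charikar, K. Lai, A. Risteski. Label optimal regret bounds for online local learning. COLT, 2015.
- Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.
- J. Briët, A. Naor, O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. Electron. Res. Announc. Math. Sci., 2012.
- F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
- A. Cutkosky. Combining online learning guarantees. COLT, 2019.
- Y. Ding, D. Kunisky, A. Wein, A. Bandeira. Subexponential-time algorithms for sparse PCA. arXiv:1907.11635, 2019.
- Z. Dvir, S. Gopi. 2-server PIR with sub-polynomial communication. J. ACM, 2016.
- V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. Combinatorica, 2000.
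- E. Hazan, S. Kale. Extracting certainty from uncertainty: regret bounded by variation in costs. Machine Learning, 2010.
- R. Jiang, Z. Mhammedi, M. Mohri, A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.
- M. Kempka, W. Kotłowski, M. Warmuth. Adaptive scale-invariant online algorithms for learning linear models. ICML, 2019.
- J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Information and Computation, 1997.
- W. Kotłowski. Scale-invariant unconstrained online learning. ALT, 2017. arXiv:1708.07042.
- H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. NIPS, 2016.
- Z. Mhammedi, W. Koolen. Lipschitz and comparator-norm adaptivity in online learning. COLT, 2020.
- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.
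- F. Orabona, K. Crammer, N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. Machine Learning, 2015.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
- S. Ross, P. Mineiro, J. Langford. Normalized online learning. UAI, 2013. arXiv:1408.2065.
- J. Steinhardt, P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. ICML, 2014.
- K. Tsuda, G. Rätsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. JMLR, 2005.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- M. Warmuth, D. Kuzmin. Online variance minimization. COLT, 2006.
- *Quasipolynomial-size Private Simultaneous Messages, Improved PIR and LDC*. arXiv:2612.15483, 2026.

## Appendix A: Proofs of the upper bounds

We use one published guarantee [Kotłowski, 2017, Section 3.2, with $\alpha=2$]. Suppose CW receives $x_t\in\mathbb R^F$, predicts $z_t$, and then receives $g_t\in[-1,1]$. It takes $O(F)$ time per round, and for every $w\in\mathbb R^F$,

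$$\sum_tg_t(z_t-w^\top x_t)\le\sum_{f=1}^F\rho_f\sqrt{2\ln(1+2F^2T^2\rho_f^2)}+2(1+\ln T),\tag{2}$$

where $\rho_f=|w_f|\big(\sum_tx_{tf}^2\big)^{1/2}$.

### Proof of Lemma 1

First, $M_{t,ii}S_{ii}=\max_{s\le t}\bar X_{s,ii}\le1$.

If $M_{t,ii}=0$, then row and column $i$ of $X_1,\dots,X_t$ vanish, since these matrices are positive semidefinite. Hence $L_t+Y_t=X_t$ in all cases. Both parts are positive semidefinite, so $0\preceq\bar L_t,\bar Y_t\preceq\bar X_t\preceq I$. It follows that
$$\|\bar L_t\|_F^2\le\operatorname{rank}\bar L_t\le\operatorname{rank}\tilde L_t\le\operatorname{tr}(\tilde X_t)/\lambda .$$
Finally, the diagonal entries of $\tilde X_t$ are at most $1$. ∎

### Proof of Lemma 2

If $T<4\lambda\Lambda$, then $\hat y^Y_t=0$ and the sum is at most $T\le2\sqrt{\lambda T\Lambda}$. Otherwise $\eta\lambda\le1/2$. Consider the $+$ copy, drop the superscript, and write
$$H_t=M_t^{-1/2}\Theta_{t-1}M_t^{-1/2},\qquad H_t'=M_t^{-1/2}\Theta_tM_t^{-1/2}=H_t-\eta(g_t+\eta\lambda)\tilde Y_t .$$

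*The update.* For $x\in[0,\lambda]$, put $z=-\eta g_tx$. Then $|z|\le1/2$ and $z^2\le\eta^2\lambda x$, so
$$e^{-\eta(g_t+\eta\lambda)x}\le e^{z-z^2}\le1+z .$$
Since $0\preceq\tilde Y_t\preceq\lambda I$, the Golden–Thompson inequality gives
$$\operatorname{tr}e^{H_t'}\le\operatorname{tr}e^{H_t}-\eta g_t\langle e^{H_t},\tilde Y_t\rangle .\tag{3}$$

*The change of normalization.* We have $H_{t+1}=EH_t'E$, where $E=M_{t+1}^{-1/2}M_t^{1/2}$ satisfies $0\preceq E\preceq I$. Let $P$ be the positive part of $H_t'$. Then $H_{t+1}\preceq EPE$, and $EPE$ has the same eigenvalues as $P^{1/2}E^2P^{1/2}\preceq P$. Therefore
$$\operatorname{tr}e^{H_{t+1}}\le\operatorname{tr}e^P\le\operatorname{tr}e^{H_t'}+d .\tag{4}$$

Let $z_t=\langle e^{H_t},\tilde Y_t\rangle/(dT)$, and let $h$ be the largest eigenvalue of $H_T'$. Summing (3) and (4), with $\operatorname{tr}e^{H_1}=d$, yields
$$\eta\sum_tg_tz_t\le1-\frac{e^h}{dT}.\tag{5}$$

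*The comparator.* Let $U\succeq0$ have $\operatorname{tr}\bar U=u\le1$. By Lemma 1, $u'=\operatorname{tr}(M_TU)$ lies in $[0,u]$. Hence
$$\langle U,\Theta_T\rangle\le u'h=u'\ln(dT)+u'\ln\frac{e^h}{dT}\le u\ln(dT)+\frac{e^h}{dT}.$$
Lemma 1 also gives $\langle U,Y_t\rangle\le u$, so
$$\langle U,\Theta_T\rangle\ge-\eta\sum_tg_t\langle U,Y_t\rangle-\eta^2\lambda uT .$$
Combining these two inequalities with (5),
$$\sum_tg_t(z_t-\langle U,Y_t\rangle)\le\frac{1+u\ln(dT)}\eta+\eta\lambda uT .$$

The $-$ copy satisfies the same bound with $-g_t$ in place of $g_t$. Split $\bar W$ into its positive and negative parts, whose traces sum to at most $1$. Adding the two bounds gives $\Lambda/\eta+\eta\lambda T=2\sqrt{\lambda T\Lambda}$. ∎

### Proof of Theorem 1

Apply (2) with $F=d^2$ and $w=W$. The units cancel in $\rho_{ij}$, so
$$\rho_{ij}=|\bar W_{ij}|\Big(\sum_t\bar L_{t,ij}^2\Big)^{1/2}\le\sqrt T .$$
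By Cauchy–Schwarz and Lemma 1,
$$\sum_{i,j}\rho_{ij}\le\|\bar W\|_F\Big(\sum_t\|\bar L_t\|_F^2\Big)^{1/2}\le\sqrt{N/\lambda}.$$
Since $\ln(1+2d^4T^3)\le4\Lambda$, the first sum in (1) is at most $\sqrt{8N\Lambda/\lambda}+2\Lambda$. Lemma 2 bounds the second sum. The last claim uses $N\le dT$ and $\sqrt8+2<5$. ∎

### Proof of Theorem 2

Run NSS with $\lambda=\sqrt{d/n}$, changing only the features given to CW.

*The features.* Let $\delta=1/(dT^2)$. An *atom* is a sequence of vectors $(a_t)_{t\le T}$. It is either identically zero, or has the form
$$a_t=0\quad(t<\tau),\qquad a_t=\pm2^jM_{\tau,ii}^{-1/2}e_i\quad(t\ge\tau),$$
where $i\le d$, $\tau\le T$, and $j$ is an integer with $\sqrt\delta\le2^j\le2/\sqrt\delta$. Each tuple $f=(a^1,\dots,a^n,b^1,\dots,b^n)$ of atoms defines a feature
$$x_{tf}=\Big(\frac1n\sum_ka^k_t\Big)^{\!\top}L_t\Big(\frac1n\sum_kb^k_t\Big).$$
There are $F=(dT)^{O(n)}$ features. Each is computable at time $t$ and independent of the units.

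The first sum in (1) is affine in $W$. It therefore suffices to bound it for $\bar W=\pm uu^\top$ with $\|u\|_2=1$.

*Negligible coordinates.* Call $i$ *active* at time $t$ if $u_i^2\ge\delta$ and $S_{ii}M_{t,ii}\ge\delta$. An active coordinate stays active. Let $u^{(t)}$ be $u$ with the inactive coordinates set to zero.

Write $u-u^{(t)}=r+r'$, where $r$ holds the coordinates with $u_i^2<\delta$. Then $r^\top\bar L_tr\le\|r\|_2^2\le d\delta$. On the support of $r'$, the diagonal entries of $\bar L_t$ are below $\delta$, so $r'^\top\bar L_tr'\le d\delta$ as well. Thus $\|\bar L_t^{1/2}(u-u^{(t)})\|_2\le2/T$, and
$$\big|u^\top\bar L_tu-u^{(t)\top}\bar L_tu^{(t)}\big|\le4/T .\tag{6}$$

*Sampling.* For each $i$ that becomes active, let $\tau_i$ be the first time it does, and put $c_i=(S_{ii}M_{\tau_i,ii})^{1/2}\in[\sqrt\delta,1]$. Choose the integer $j_i$ with
$$c_i/|u_i|\le2^{j_i}<2c_i/|u_i| .$$
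It lies in the allowed range. Put $p_i=|u_i|c_i2^{-j_i}\in(u_i^2/2,\,u_i^2]$.

Draw the atom with parameters $(i,\tau_i,j_i,\operatorname{sign}u_i)$ with probability $p_i$, and the zero atom with the remaining probability. If $i$ is drawn and is active at time $t$, then $S^{-1/2}a_t=(u_i/p_i)e_i$. So $S^{-1/2}a_t$ has mean $u^{(t)}$ and second moment matrix at most $2I$.

Let $\pi$ be the law of a tuple of $2n$ independent such atoms. The average of $n$ copies of $S^{-1/2}a_t$ has second moment matrix $Q\preceq u^{(t)}u^{(t)\top}+\frac2nI$. Hence $\mathbb E_\pi x_{tf}=u^{(t)\top}\bar L_tu^{(t)}$, and
$$\mathbb E_\pi x_{tf}^2=\operatorname{tr}(Q\bar L_tQ\bar L_t)\le1+\frac4n+\frac{4\|\bar L_t\|_F^2}{n^2}\le V:=5+\frac{4d}{\lambda n^2}.$$

Apply (2) with $w=\pm\pi$. Jensen's inequality gives $\sum_f\rho_f\le\sqrt{VT}$, and the logarithm in (2) is $O(n\Lambda)$. Together with (6), this bounds the first sum in (1) by $O(\sqrt{nVT\Lambda})$.

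Since $n^3\le d$, we have $nV=5n+4\sqrt{d/n}\le9\sqrt{d/n}$. Lemma 2 bounds the second sum by $2(d/n)^{1/4}\sqrt{T\Lambda}$. ∎

## Appendix B: Proofs of the lower bounds

Let $q_t$ be $\hat y_t$ clipped to $[-1,1]$, so that $|\hat y_t-y_t|\ge1-y_tq_t$. Any $W\in\mathcal W$ predicts in $[-1,1]$ and has loss $1-y_t\langle W,X_t\rangle$. Therefore

$$R_T\ge\sum_ty_t\langle W,X_t\rangle-\sum_ty_tq_t .\tag{7}$$

Below, the labels are always independent uniform signs. They are drawn before the game, so $S$ may depend on them. If the inputs are independent of the labels, then $\sum_ty_tq_t$ is a martingale, with mean zero and variance at most $T$.

We use two standard facts.

- A sum $\sigma$ of $B$ uniform signs satisfies $\sqrt{B/2}\le\mathbb E|\sigma|\le\sqrt B$. Its positive part thus has $\mathbb E\sigma^+\ge\sqrt{B/8}$.
- Consider a matrix with at most $b$ rows and columns, whose entries are independent, centered and bounded by $2$. Its norm is at most $C_0\sqrt b$ except with probability $4e^{-b}$, where $C_0$ is an absolute constant. The same holds for symmetric matrices with such entries on and above the diagonal [Vershynin, 2018, Section 4.4].

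### Proof of Proposition 1

Let $\Xi_1,\dots,\Xi_T$ be independent symmetric matrices with zero diagonal and independent uniform signs above it. For $i<j$, let $\Sigma_{ij}=\Sigma_{ji}$ be the sign of $\sum_ty_t\Xi_{t,ij}$, with ties broken by fair coins. Set $\Sigma_{ii}=1$.

Given the labels, the entries of $y_t\,\Sigma\circ\Xi_t$ above the diagonal are independent signs. By symmetry in $t$, they have a common mean $\mu\in[(2T)^{-1/2},T^{-1/2}]$. Put $C_1=C_0+1$. Since $T\ge d$, outside an event of probability $4Te^{-d}$ every $t$ satisfies
$$\|\Sigma\circ\Xi_t\|\le\mu d+C_0\sqrt d\le C_1\sqrt d .$$
In that case the inputs $X_t=I+\Sigma\circ\Xi_t/(C_1\sqrt d)$ are legal for $S=I/2$.

Take $W=\mathbf 1\mathbf 1^\top/(2d)\in\mathcal W$. The first sum in (7) has expectation
$$\frac{T\mu(d-1)}{2C_1\sqrt d}=\Omega(\sqrt{dT}).$$
By sign invariance, the learner predicts as it would on the inputs $I+\Xi_t/(C_1\sqrt d)$. These are independent of the labels, so the second sum has mean zero.

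The right side of (7) is always $O(T\sqrt d)$ in absolute value. The exceptional event therefore contributes only $o(1)$ to its expectation. ∎

### Proof of Lemma 3

Let $D$ be diagonal, with entries $1$ on $J$ and $-1$ elsewhere. Then
$$X_t\preceq X_t+DX_tD=2\big(X_t[J]\oplus X_t[J^c]\big),$$
and $\|X_t[J^c]\|\le\operatorname{tr}X_t=d$. Set $S_{ii}=1/(2K)$ on $J$ and $S_{ii}=1/(2d)$ elsewhere. Then $\bar X_t\preceq I$, and $W=vv^\top/(2K)$ has $\bar W=vv^\top$. ∎

### Proof of Theorem 3

We may assume $\epsilon<1/4$. Put $\delta=\epsilon/4$ and
$$k=\lfloor d^{1/2-\delta}\rfloor,\quad m=\lfloor d^{1/2-2\delta}\rfloor,\quad b=\lfloor d/m\rfloor,\quad B=\lfloor T/m\rfloor,\quad\tau=d^{1/4-4\delta}\sqrt T .$$
Suppose a polynomial time learner guarantees $\mathbb ER_T\le\tau$. We use it to detect a planted $k$-clique.

*The test.* Given a graph on $2d$ vertices, let $Z\in\{-1,1\}^{d\times d}$ record the edges between its two halves, with $+1$ for an edge. Take $m$ disjoint batches $Z_1,\dots,Z_m$ of $b$ rows each.

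Draw the labels. Divide the first $mB$ rounds into $m$ blocks of length $B$, and let $\sigma_j$ be the sum of the labels in block $j$. If $\sigma_j\le0$, replace $Z_j$ by a fresh uniform sign matrix. Use the input $Z_j^\top Z_j/b$ throughout block $j$, and the input $I$ in any remaining rounds. All inputs are positive semidefinite with unit diagonal.

Run $T$ independent copies of the learner on this sequence. Let $G$ be the average of $\sum_ty_tq_t$ over the copies. Report a clique if $G\ge\tau$.

*Without a clique.* The inputs are independent of the labels, so $\mathbb EG^2\le T=o(\tau^2)$. The test errs with probability $o(1)$.

*With a clique.* Let $J$ be the set of clique columns, and let $c_j$ be the number of clique rows in the original $j$th batch. These counts are hypergeometric, with $\mathbb E|J|=k/2$ and $\mathbb Ec_j\sim d^\delta/2$. By Chernoff bounds, with probability $1-o(1)$,
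$$|J|\ge k/3\qquad\text{and}\qquad d^\delta/4\le c_j\le d^\delta\ \text{ for all }j .$$
Condition on such a clique.

Restrict a batch to the columns in $J$. Its clique rows form an all-ones matrix, whose squared norm is at most $d^\delta k\le\sqrt d\le b$. Its other rows are uniform signs, and $|J|\le b$. So with probability $1-o(1)$, every input has $\|X_t[J]\|\le K:=1+C_0^2$. By Lemma 3, we may use the comparator $W=vv^\top/(2K)$ with $v=\mathbf 1_J/\sqrt{|J|}$.

A clique row $z$ has $\langle z,v\rangle^2=|J|$. For any other row, $\langle z,v\rangle^2$ has mean $1$ and variance at most $2$. Consequently
$$\sum_ty_t\,v^\top X_tv=\sum_ty_t+\sum_j\sigma_j\xi_j+\sum_j\sigma_j^+\,\frac{c_j(|J|-1)}b ,$$
where, given the labels, the $\xi_j$ are independent and centered with variance at most $2/b$.

The first two sums have second moment $O(T)$. In the third, $c_j(|J|-1)/b\ge d^{-2\delta}/13$ for large $d$. Chebyshev's inequality gives, with probability $1-o(1)$,
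$$\sum_j\sigma_j^+\ge m\sqrt B/3\ge\sqrt{mT/18}.$$
Hence, with probability $1-o(1)$,
$$\sum_ty_t\langle W,X_t\rangle=\Omega\big(d^{1/4-3\delta}\sqrt T\big)\ge3\tau .$$

Fix any sequence with these properties. The regret guarantee and (7) give $\mathbb EG\ge2\tau$ over the learner's randomness. Also, $G$ averages $T$ independent variables in $[-T,T]$, so its variance is at most $T=o(\tau^2)$. The test again errs with probability $o(1)$, contradicting the hypothesis. ∎

### Proof of Theorem 4

Discard queries of probability zero, and index the features by the triples $(1,a,\alpha)$ and $(2,b,\beta)$. If there are fewer than $d$ triples, append an identity block to every input.

For each $k$, each $(a,b)$ in the support of $\mu_k$, and each value $z$ of the decoding maps, let
$$\xi_{k,a,b,z}=\frac1{\sqrt{p(a)}}\sum_{\alpha:\,\phi(\alpha)=z}e_{1,a,\alpha}+\frac1{\sqrt{p'(b)}}\sum_{\beta:\,\psi(\beta)=z}e_{2,b,\beta}.$$
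Define
$$A_k=\sum_{a,b}\mu_k(a,b)\sum_z\xi_{k,a,b,z}\,\xi_{k,a,b,z}^\top\succeq0 .$$
Because $\mu_k$ has marginals $p$ and $p'$, the matrix $A_k$ has unit diagonal.

For a database $\theta$, let $J_\theta$ consist of the truthful triples $(1,a,\alpha_\theta(a))$ and $(2,b,\beta_\theta(b))$. Correctness of the scheme gives
$$A_k[J_\theta]=\begin{pmatrix}I&(1-\theta_k)P_k\\(1-\theta_k)P_k^\top&I\end{pmatrix},\qquad P_k(a,b)=\frac{\mu_k(a,b)}{\sqrt{p(a)p'(b)}}.\tag{8}$$
Cauchy–Schwarz under $\mu_k$ shows that $\|P_k\|\le1$, so $\|A_k[J_\theta]\|\le2$.

Let $v=(\sqrt p,\sqrt{p'})/\sqrt2$, a unit vector supported on $J_\theta$. By privacy, it does not depend on $k$. It satisfies $v^\top A_kv=2-\theta_k$ for every $k$, and Lemma 3 allows the comparator $W=vv^\top/4$.

Present each $A_k$ for $B=\lfloor T/m\rfloor$ rounds, and present $I$ in any remaining rounds. Let $\sigma_k$ be the sum of the labels in block $k$, and set $\theta_k=0$ exactly when $\sigma_k>0$. The inputs are fixed, so (7) gives
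$$\mathbb ER_T\ge\frac14\,\mathbb E\Big[\sum_ty_t+\sum_k\sigma_k^+\Big]\ge\frac m4\sqrt{\frac B8}\ge\frac{\sqrt{mT}}{16}.$$

For a general scheme, let $f_{k,a,b}(\alpha,\beta)\in\{0,1\}$ be the decoded bit. Let $A_k$ be symmetric with unit diagonal, with entry $P_k(a,b)(1-f_{k,a,b}(\alpha,\beta))$ between $(1,a,\alpha)$ and $(2,b,\beta)$, and with zeros elsewhere. It may be indefinite, but (8) still holds. Take $S_{ii}=1/4$ on $J_\theta$. By continuity, the inputs are legal once the other $S_{ii}$ are small enough, and the same comparator gives the same bound. ∎

### Proof of Corollary 1

Grolmusz [2000], as stated in Dvir and Gopi [2016, Section 2.3], constructs $m\ge\exp(\Omega(\ln^2r/\ln\ln r))$ pairs $u_k,v_k\in\mathbb Z_6^r$ such that
$$\langle u_k,v_k\rangle=0,\qquad\langle u_l,v_k\rangle\in\{1,3,4\}\ \text{ for }l\ne k .$$
We spell out a version of the Dvir–Gopi scheme to check that it decodes by equality.

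The queries are a uniform $a\in\mathbb F_2^r$ and $b=a+v_k\bmod2$, so both are uniform. Each server answers a query $z$ with
$$F_\theta(z)=\sum_l\theta_l(-1)^{\langle u_l,z\rangle}(1,u_l)\in\mathbb F_3^{r+1}.$$
Let $\phi(\alpha)=\langle(1,-v_k),\alpha\rangle\in\mathbb F_3$ and $\psi=-\phi$. Then
$$\phi(F_\theta(a))-\psi(F_\theta(b))=\sum_l\theta_l(-1)^{\langle u_l,a\rangle}\big(1+(-1)^{\langle u_l,v_k\rangle}\big)\big(1-\langle u_l,v_k\rangle\big).$$
A term with $l\ne k$ vanishes, because $\langle u_l,v_k\rangle$ is either odd or equal to $4\equiv1\pmod3$. The remaining term is $\pm2\theta_k$, so the scheme decodes by equality.

Its size is $2\cdot2^r\cdot3^{r+1}=6^{r+1}$. Take $r=\lfloor\log_6d\rfloor-1$. The $u_k$ are distinct, so $m\le6^r\le T$, and Theorem 4 gives the first bound.

For the second bound, Theorem 22 of arXiv:2612.15483 gives, for every $m$, a one-round two-server scheme with perfect correctness, perfect privacy and total communication $2^{O((\log\log m)^2)}$. For a small enough constant $c'>0$, the choice $m=\lfloor\exp(\exp(c'\sqrt{\ln\ln d}))\rfloor$ makes its size at most $d$. The last part of Theorem 4 now applies. ∎
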